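# h-Smoothness, Reflections and a Kantorovich Theorem for Lipschitz Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinta's Kantorovich theorem for metric spaces replaces Hölder continuity of the differential by a condition called h-smoothness. For matrices it reads $\|T(x)^{-1}T(y)\|\le 1+\kappa\|x-y\|^\alpha$, which does not even imply continuity of $T$. We ask what this condition alone, imposed on the Jacobian with the same constants almost everywhere, says about a locally Lipschitz map of $\mathbb R^n$. The answer depends only on whether the norm has an isometric reflection. If it has none, every such map is a local $C^{1,\alpha}$ diffeomorphism and satisfies a Kantorovich theorem whose constants depend on neither the dimension nor the norm. No orientation, semismoothness or Taylor remainder is assumed. If the norm has a reflection, smoothness and existence of zeros both fail. The proof rests on a rigidity theorem: a compact set of orthogonal matrices satisfies the Friesecke–James–Müller estimate if and only if no two of its elements differ by a matrix of rank one.

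## Algebra

Throughout, $n\ge2$, $X=(\mathbb R^n,\|\cdot\|)$ is a normed space and $U\subseteq X$ is open. The operator norm is also written $\|\cdot\|$. The symbol $|\cdot|$ denotes the Euclidean norm, the Frobenius norm and Lebesgue measure. We recall two notions from [13, 14], for the metric space $X$.

**Definition 1** *The set $GS(X)$ consists of the maps $H:X\times X\to\mathbb R^n$ with $H(x,x)=0$ that come with a map $H^{-1}:X\times\mathbb R^n\to X$ and a constant $m$ such that $H^{-1}(x,0)=x$ and*
$$\|H^{-1}(x,v)-H^{-1}(y,w)\|\le m\,|v-w-H(x,y)|. \tag{1}$$

**Definition 2** *A field $H:U\to GS(X)$ is* h-smooth *if there are $\kappa>0$ and $\alpha\in(0,1]$ such that, for all $x,x^0\in U$ and $y,z\in X$,*
$$\|H(x)^{-1}(x,H(x^0)(z,y))-x\|\le(1+\kappa\|x-x^0\|^\alpha)\|y-z\|. \tag{2}$$

This is Definition 4 of [13], required at every base point $x^0$ with the same constants. It allows nonlinear $H(x)$, but the continuous ones turn out to be linear.

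**Proposition 1** *Let $H$ be h-smooth and let each $H(x)$ be continuous. Then $H(x)(y,z)=T(x)(z-y)$ with invertible matrices $T(x)$, and (2) becomes*
$$\|T(x)^{-1}T(y)\|\le1+\kappa\|x-y\|^\alpha. \tag{3}$$

*Proof.* Fix a point of $U$, translate it to $0$, and write $H$ for $H(0)$. Put $h=H(0,\cdot)$ and $g=H^{-1}(0,\cdot)$. By (1), $g$ is Lipschitz, $H^{-1}(y,v)=g(h(y)+v)$ and $H^{-1}(y,H(y,z))=z$. In particular $g\circ h=\mathrm{id}$. The image of $h$ is therefore closed, and it is open by invariance of domain. Hence $g=h^{-1}$ and $H(y,z)=h(z)-h(y)$.

Let $N(v)=\|g(v)\|$. Inequality (2) with $x=x^0=0$ says
$$N(v-w)\le\|g(v)-g(w)\|,$$
so $N$ is even and subadditive. The equi-Lipschitz functions $2^kN(2^{-k}v)$ increase, locally uniformly, to a limit $p\ge N$. It is even and subadditive with $p(2v)=2p(v)$, so it is a norm. Also $N(w)/p(w)\to1$ as $w\to0$. With $v_j=h(jy/k)$ and $k\to\infty$,
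$$p(h(y))\le\sum_{j<k} p(v_{j+1}-v_j)\le(1+o(1))\|y\|=(1+o(1))N(h(y)).$$
Thus $N=p$ is a norm.

Now $h:X\to(\mathbb R^n,N)$ is 1-Lipschitz and maps each ball about $0$ onto the ball of the same radius. Almost everywhere $Dh$ maps the first unit ball into the second, and the change of variables formula forces it to map onto. So $g$ is 1-Lipschitz as well, and $h$ is linear by the Mazur–Ulam theorem. ∎

Condition (3) survives if each $T(x)$ is multiplied on the right by an arbitrary linear isometry of $X$. The question is whether a Jacobian can use this freedom.

The linear isometries form a compact group $G$. We choose coordinates in which $G\subseteq O(n)$.

**Definition 3** *A* reflection *of $X$ is an element $J\in G$ with $\operatorname{rank}(J-I)=1$. Equivalently, $J\in G$ has the form $Jx=x-2\psi(x)e$ with $\psi$ linear and $\psi(e)=1$.*

## Newton Differentiability

**Definition 4** *A locally Lipschitz map $F:U\to\mathbb R^n$ has an* h-smooth Jacobian *if, on a subset of $U$ of full measure, $T=DF$ exists, is invertible and satisfies (3).*

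This class contains the Newton differentiable maps with h-smooth matrix differentials.

**Proposition 2** *Let $T$ satisfy (3) on $U$. Suppose that at every $x\in U$*
$$F(y)-F(x)-T(y)(y-x)=o(\|y-x\|)\qquad(y\to x).$$
*Then $F$ is locally Lipschitz and has an h-smooth Jacobian with the same $\kappa$ and $\alpha$.*

*Proof.* By (3), $\|T(x)^{-1}(F(y)-F(x))\|=(1+o(1))\|y-x\|$. So the pointwise Lipschitz constant of $F$ is locally bounded, and $F$ is locally Lipschitz. Wherever $DF(x)$ exists, the same identity gives $T(x)^{-1}DF(x)\in G$. ∎

## Main Result

**Theorem 1** *Fix $\alpha\in(0,1]$. The following are equivalent.*

*(a) $X$ has no reflection.*

*(b) There is $\varepsilon>0$ with this property. If a locally Lipschitz map $F:U\to\mathbb R^n$ has invertible Jacobians with $\|DF(x)^{-1}DF(y)\|\le1+\varepsilon$ for all $x,y$ in a set of full measure, then $F$ is open and locally bi-Lipschitz.*

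*(c) Every locally Lipschitz map $F:U\to\mathbb R^n$ with an h-smooth Jacobian of exponent $\alpha$ is of class $C^{1,\alpha}_{\rm loc}$.*

*(d) Every such map defined on all of $X$ has a zero.*

One example shows that each of (b), (c) and (d) implies (a).

**Example 1** *Let $Jx=x-2\psi(x)e$ be a reflection, let $t>0$, and put*
$$F(x)=x+\big(|\psi(x)|-\psi(x)+t\big)e.$$
*Then $DF\in\{I,J\}$ off the hyperplane $\ker\psi$, so (3) holds for every $\kappa$. On that hyperplane $F$ is neither differentiable nor locally injective. It has no zero, since $\psi(F(x))\ge t$, although $F(0)=te$ can be arbitrarily small.*

For the converse we must exclude Jacobians that change orientation on arbitrary measurable sets, with no interface to examine. The next theorem does this.

**Theorem 2** *For a nonempty compact set $K\subseteq O(n)$ the following are equivalent.*

*(i) There are no $A,Q\in K$ with $\operatorname{rank}(A-Q)=1$.*

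*(ii) Every Lipschitz map $u$ on a connected open set with $Du\in K$ almost everywhere is affine.*

*(iii) For each $p\in(1,\infty)$ there is $C=C(K,p)$ such that, for all Euclidean balls $B$ and all $u\in W^{1,p}(B,\mathbb R^n)$,*
$$\min_{A\in K}\int_B|Du-A|^p\le C\int_B\operatorname{dist}(Du,K)^p. \tag{4}$$

For $K=SO(n)$, statement (ii) is due to Reshetnyak [15] and (4) to Friesecke, James and Müller [7]; see [4] for all $p$. We use that case as a tool. For $K=O(n)$ there are very many non-affine solutions [9].

For general compact sets of matrices, (i) does not imply (ii), as the five-matrix example of Kirchheim and Preiss shows [11]. Related positive results treat two matrices [1], sets of $2\times2$ matrices [16, 6], and pairs of strongly incompatible wells [2, 5]. The two components of $O(n)$ are compatible wells. To our knowledge Theorem 2 is new for general sets $K$ meeting both of them. This case cannot be avoided in Theorem 1, because $-I\in G$ reverses orientation whenever $n$ is odd.

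Clarke's inverse function theorem [3] does not give (b), whose hypothesis does not make convex combinations of Jacobians invertible. For maps already known to be locally bi-Lipschitz, the conclusion of (c) follows from the work of Matveev and Troyanov [12]. We give a direct argument for that step in order to obtain explicit constants.

## Euclidean Spaces

This section proves Theorem 2, and all balls in it are Euclidean. Clearly (iii) implies (ii). If $\operatorname{rank}(A-Q)=1$, then using $A$ and $Q$ on the two sides of $\ker(A-Q)$ contradicts (ii). It remains to derive (iii) from (i).

It suffices to obtain (4) with some $A\in O(n)$. Indeed, $\operatorname{dist}(A,K)\le|Du-A|+\operatorname{dist}(Du,K)$ lets us move $A$ into $K$. By the known case we may therefore assume that both $K^+=K\cap SO(n)$ and $K\setminus K^+$ are nonempty.

Let
$$\sigma(W)=\tfrac12\big((\operatorname{tr}W)^2-\operatorname{tr}(W^2)\big)$$
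be the sum of the principal $2\times2$ minors of $W$. We use two classical facts. Minors of $Du_j$ converge weakly* when equi-Lipschitz maps $u_j$ converge uniformly. Also $\int\sigma(Dv)=0$ for compactly supported Lipschitz $v$.

**Lemma 1** *There are $c>0$ and a compact neighbourhood $\tilde K$ of $K$ in $O(n)$ such that, for $A\in\tilde K$ and $Q\in K$,*
$$\sigma(I-A^TQ)\ge c|A-Q|^2=2c\operatorname{tr}(I-A^TQ).$$

*Proof.* The Euclidean reflections form a compact set. By (i) we can choose $\tilde K$ so that $A^TQ$ is never one of them. Split $W=I-A^TQ$ into its symmetric part $S$ and its skew part $Z$. Then $2S=W^TW$ is positive semidefinite, and
$$2\sigma(W)=\big((\operatorname{tr}S)^2-|S|^2\big)+|Z|^2.$$
Both terms are nonnegative. Their sum vanishes only if $Z=0$ and $\operatorname{rank}S\le1$, which forces $W=0$. For $|W|\le1$ we have $|S|\le|W|/2$, so $2\sigma(W)\ge\frac34|W|^2$. Compactness handles $|W|\ge1$. ∎

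Define the compact set
$$P=\{M\in\operatorname{conv}K:\ \sigma(I-A^TM)\ge2c\operatorname{tr}(I-A^TM)\ \text{ for all }A\in\tilde K\}.$$
It contains $K$, and its elements are Euclidean contractions. Since $|M|^2\le n$ on $P$,
$$\sigma(I-A^TM)\ge c|A-M|^2\qquad(M\in P,\ A\in\tilde K). \tag{5}$$

**Lemma 2** *(1) If equi-Lipschitz maps $u_j$ converge uniformly to $u$ on a ball and $\operatorname{dist}(Du_j,K)\to0$ in $L^1$, then $Du\in P$ almost everywhere.*

*(2) There are $d,\tau>0$ such that every $M\in P\setminus K^+$ satisfies $\operatorname{dist}(M,K^+)\ge d$ and $\det M\le1-\tau$.*

*Proof.* (1) Convexity gives $Du\in\operatorname{conv}K$. Each inequality defining $P$ is affine in the minors, so it passes to the limit. Countably many $A$ suffice.

(2) Orthogonal matrices lie on a Frobenius sphere, so $O(n)\cap\operatorname{conv}K=K$. Let $M\in P$ be sufficiently close to $K$. Its orthogonal polar factor $A$ then lies in $\tilde K$. The matrix $S=I-A^TM$ is symmetric and positive semidefinite, with $\operatorname{tr}S<4c$. From
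$$2c\operatorname{tr}S\le\sigma(S)\le\tfrac12(\operatorname{tr}S)^2$$
we get $S=0$, so $M\in K$.

Hence $P\setminus K^+$ is compact, which gives $d$. A contraction of determinant one lies in $SO(n)$, which gives $\tau$. ∎

**Lemma 3** *There is $\theta_0>0$ with this property. If $u$ is Lipschitz on a ball $B$, $Du\in P$ almost everywhere, and $E=\{Du\notin K^+\}$ has measure at most $\theta_0|B|$, then $Du$ is a constant element of $K^+$.*

*Proof.* Write $\theta(x,r)=|E\cap B(x,r)|/|B(x,r)|$. Constants depend only on $K$.

*Step 1: decay.* We claim that if $B(x,r)\subseteq B$ and $\theta(x,r)\le\frac12$, then
$$\theta(x,r/2)\le C_0\,\theta(x,r)^{1+1/n}. \tag{6}$$
Rescale to the unit ball $B_1$, and put $\theta=\theta(0,1)$ and $q=2n/(n+1)\in(1,2)$. Estimate (4) for $SO(n)$ gives a rotation $A$ with
$$\int_{B_1}|Du-A|^q\le C\theta.$$
As $Du\in K^+$ on half of $B_1$, we may take $A\in K^+$ after enlarging $C$. Let $v(x)=x-A^Tu(x)-b$, with $b$ chosen so that $v$ has mean zero. The Sobolev–Poincaré inequality gives $\int_{B_1}|v|^2\le C\theta^{2/q}$.

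Take a cutoff function $\zeta$ supported in $B_1$ and equal to one on $B_{1/2}$. Expand $\int\sigma(D(\zeta v))=0$ and use (5) and $\sigma(v\otimes\nabla\zeta)=0$. This gives
$$c\int\zeta^2|Dv|^2\le\int\zeta^2\sigma(Dv)\le C\int|\zeta|\,|Dv|\,|v|\,|\nabla\zeta|.$$
So $\int_{B_{1/2}}|Du-A|^2\le C\theta^{1+1/n}$. On $E$ we have $|Du-A|\ge d$, and (6) follows.

*Step 2: the half ball.* Put $\theta_1=\min\{\frac12,(2C_0)^{-n}\}$ and $\theta_0=2^{-n}\theta_1$. Suppose that $B(a,r)\subseteq B$ and $\theta(a,r)\le\theta_0$. Every $x\in B(a,r/2)$ has $\theta(x,r/2)\le\theta_1$, so (6) gives $\theta(x,2^{-k}r)\to0$. By Lebesgue's density theorem, $E\cap B(a,r/2)$ is null. By the case of $SO(n)$, $Du$ is a constant element of $K^+$ on $B(a,r/2)$.

*Step 3: continuation.* Let $B'\subseteq B$ be the largest concentric ball on which $u$ is affine. It exists by Step 2, and the gradient $A$ of $u$ there lies in $K^+$. Suppose that $B'\ne B$, and let $y\in\partial B'$. The maps
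$$w_r(x)=A^T\big(u(y+rx)-u(y)\big)/r$$
are 1-Lipschitz. Along a sequence $r\to0$ they converge locally uniformly to a 1-Lipschitz map $w$. This map is the identity on a closed half-space with $0$ on its boundary.

If $e$ lies in the boundary hyperplane, then $|w(x)-te|^2\le|x-te|^2$ for all $t\in\mathbb R$. Hence $(w(x)-x)\cdot e=0$. So $I-Dw$ has rank at most one, and $\sigma(I-Dw)=0$. By (5) and the weak continuity of minors,
$$c\int_{B_1}|Dw_r-I|^2\le\int_{B_1}\sigma(I-Dw_r)\to0.$$
Lemma 2(2) now gives $\theta(y,r)\to0$ along the sequence. By Step 2, $u$ is affine near $y$. This holds at every point of the compact set $\partial B'$, contrary to the maximality of $B'$. ∎

**Lemma 4** *Let $\delta=\min\{\frac14,\tau\theta_0/2\}$. For each $L$ and $p$ there is $\beta>0$ such that every $L$-Lipschitz map $u$ on a ball $B$ with $|\{\det Du\le0\}|=\delta|B|$ satisfies*
$$\int_B\operatorname{dist}(Du,K)^p\ge\beta|B|.$$

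*Proof.* Otherwise, after rescaling, there are such maps $u_j$ on a fixed ball with $\operatorname{dist}(Du_j,K)\to0$ in $L^p$. We may assume that $u_j\to u$ uniformly. Then $Du\in P$ almost everywhere. Since $|\det Du_j|\to1$ in $L^1$,
$$\int_B(1-\det Du)=\lim_j\int_B(1-\det Du_j)=2\delta|B|.$$
By Lemma 2(2), $|\{Du\notin K^+\}|\le2\delta|B|/\tau\le\theta_0|B|$. Lemma 3 gives $\det Du=1$ on $B$, which contradicts the displayed identity. ∎

*Proof of Theorem 2.* We finish with a covering argument of the kind used by De Lellis and Székelyhidi [5].

The truncation result [7, Proposition A.1] provides an $L(n,p)$-Lipschitz map $v$ with
$$\int_B|Du-Dv|^p\le C\int_{\{|Du|>2\sqrt n\}}|Du|^p\le C'\int_B\operatorname{dist}(Du,K)^p.$$
So we may assume that $u$ is $L$-Lipschitz. After composing $u$ and $K$ with a fixed Euclidean reflection if necessary, $E=\{\det Du\le0\}$ fills at least half of $B$.

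For $x\in B\setminus E$ and $0<t\le1$, the ball $x+t(B-x)$ contains $x$ and lies in $B$. The proportion of it occupied by $E$ is continuous in $t$ and is at least $\frac12$ at $t=1$. For almost every such $x$ it tends to $0$ with $t$, so it takes the value $\delta$. The Vitali covering lemma and Lemma 4 give
$$|B\setminus E|\le5^n\beta^{-1}\int_B\operatorname{dist}(Du,K)^p.$$

Let $O^-=O(n)\setminus SO(n)$. On $E$, polar decomposition gives $\operatorname{dist}(Du,O^-)\le\operatorname{dist}(Du,K)$. On $B\setminus E$ the distance to $O^-$ is bounded. Hence
$$\int_B\operatorname{dist}(Du,O^-)^p\le C\int_B\operatorname{dist}(Du,K)^p.$$
Estimate (4) for the single well $O^-$ completes the proof. ∎

## Kantorovich Theorem

From now on $B(x,r)$ is an open ball of $X$.

*Proof of Theorem 1, (a)⇒(b).* By (a), the group $G$ satisfies condition (i) of Theorem 2. Fix $y$ in the given set of full measure and put $u=DF(y)^{-1}F$. Then $\|Du\|$ and $\|(Du)^{-1}\|$ are at most $1+\varepsilon$ almost everywhere. By compactness $\operatorname{dist}(Du,G)\le\omega(\varepsilon)$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

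For nearby points $x$ and $z$, apply (4) with $p=n+1$ on the Euclidean ball with centre $x$ and radius $|z-x|$. Morrey's inequality gives $A\in G$ with
$$|u(z)-u(x)-A(z-x)|\le C\omega(\varepsilon)|z-x|.$$
If $C\omega(\varepsilon)\le\frac12$, then $u$ is locally bi-Lipschitz. It is open by invariance of domain. ∎

The next lemma is a midpoint estimate of a known type, due to Gevirtz [8] and Vestfrid [18]. We prove it to fix the constant, adapting Väisälä's proof of the Mazur–Ulam theorem [17].

**Lemma 5** *Let $1<\Lambda\le\sqrt2$. Let $f:B(0,r)\to X$ be a local homeomorphism such that $f$ and its local inverses are locally $\Lambda$-Lipschitz. If $6\|h\|<r$, then*
$$\|f(h)+f(-h)-2f(0)\|\le12(\Lambda-1)\|h\|.$$

*Proof.* By John's theorem [10] there is a $\Lambda$-Lipschitz map $g:B(f(0),r/\Lambda)\to B(0,r)$ with $f\circ g=\mathrm{id}$, and with $g\circ f=\mathrm{id}$ on $B(0,r/\Lambda^2)$. Put
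$$b=f(h)+f(-h),\qquad E_s=\{x:\|x-h\|+\|x+h\|\le2s\|h\|\}.$$
The set $E_s$ is symmetric, and its points have norm at most $s\|h\|$.

For $x\in E_2$ we have $\|b-f(x)-f(0)\|\le3\Lambda\|h\|<r/\Lambda$. So $R(x)=g(b-f(x))$ is defined on $E_2$. It is $\Lambda^2$-Lipschitz and exchanges $h$ and $-h$. Hence $R(E_s)\subseteq E_{\Lambda^2s}$ for $s\le2$. Also $R(R(x))=x$ whenever $x$ and $R(x)$ lie in $E_2$.

Let $N\ge1$ be the largest power of two with $\Lambda^{2N}\le2$. Define $x_0=0$ and $x_{k+1}=-R(x_k)$ for $0\le k<N$, and put $x_{-k}=-x_k$. Then $x_k\in E_{\Lambda^{2|k|}}$, and $x_k=R(-x_{k+1})$ for $-N\le k<N$. Shifting both indices $k$ times gives
$$2\|x_k\|=\|x_k-x_{-k}\|\le\Lambda^{2k}\|x_{2k}\|\qquad(1\le k\le N/2).$$
Multiplying these inequalities over the powers of two below $N$ yields
$$N\|x_1\|\le\Lambda^{2N-2}\|x_N\|\le\Lambda^{4N-2}\|h\|.$$
With $s=4N\ln\Lambda\in(\ln2,2\ln2]$ we have $e^s/s\le2/\ln2<3$. Therefore
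$$\|b-2f(0)\|=\|f(-x_1)-f(0)\|\le\frac{\Lambda^{4N}}N\|h\|=\frac{4e^s}{s}\,\|h\|\ln\Lambda\le12(\Lambda-1)\|h\|.\qquad∎$$

A bound on the Taylor remainder is a separate hypothesis in [13, Theorem 2]. Here it is a consequence.

**Proposition 3** *Let $X$ have no reflection, and let the locally Lipschitz map $F:U\to\mathbb R^n$ have an h-smooth Jacobian. Then $F$ is a local $C^{1,\alpha}$ diffeomorphism, and $DF$ satisfies (3) everywhere. If $B(a,\rho)\subseteq U$ and $\kappa\rho^\alpha\le\frac13$, then for $x,y,z\in B(a,\rho/7)$*
$$\big\|DF(z)^{-1}\big(F(y)-F(x)-DF(x)(y-x)\big)\big\|\le\frac{100\kappa}\alpha\|y-x\|^{1+\alpha}. \tag{7}$$

*Proof.* By (b), applied on small balls, $F$ is open and locally bi-Lipschitz. Let $\Omega$ be the set of full measure in Definition 4, and let $V=B(a,\rho/7)$.

Take $x\in\Omega$ with $x\pm h\in V$, and $6\|h\|<r\le6\rho/7$. On $B(x,r)$, the map $DF(x)^{-1}F$ and its local inverses have derivatives of norm at most $\Lambda=1+\kappa r^\alpha\le\frac43$ almost everywhere. Apply Lemma 5 and let $r\downarrow6\|h\|$. For $z\in\Omega\cap V$ and $f=DF(z)^{-1}F$ we obtain
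$$\|f(x+h)+f(x-h)-2f(x)\|\le\tfrac43\cdot12\kappa(6\|h\|)^\alpha\|h\|\le96\kappa\|h\|^{1+\alpha}.$$
By continuity this holds whenever $x\pm h\in V$.

Now let $x\in\Omega\cap V$ and $y=x+h\in V$. The quotients $\Delta_j=2^j(f(x+2^{-j}h)-f(x))$ tend to $Df(x)h$, and
$$\|\Delta_j-\Delta_{j+1}\|\le48\kappa\,2^{-(j+1)\alpha}\|h\|^{1+\alpha}.$$
Summing, with $2^\alpha-1\ge\alpha\ln2$, gives (7) for $x,z\in\Omega$.

For $x,y\in\Omega\cap B(a,\rho/21)$ and $\|k\|=\|x-y\|$, apply (7) to the pairs $(x,y+k)$, $(x,y)$ and $(y,y+k)$. Subtracting the last two remainders from the first gives
$$\|Df(x)-Df(y)\|\le600\kappa\alpha^{-1}\|x-y\|^\alpha.$$
So $F\in C^{1,\alpha}_{\rm loc}$. Since $DF^{-1}$ is locally bounded on $\Omega$, invertibility, (3) and (7) extend to all points by continuity. ∎

**Theorem 3** *Let $X$ have no reflection. Let $F:B(x^0,\rho)\to\mathbb R^n$ be locally Lipschitz with an h-smooth Jacobian, and put $\eta=\|DF(x^0)^{-1}F(x^0)\|$.*

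*(1) If $\eta<\int_0^\rho(1+\kappa s^\alpha)^{-1}\,ds$, then $F$ has a zero.*

*(2) If $14\eta\le\rho$ and $\kappa\eta^\alpha\le\alpha/200$, then the iterates $x^{k+1}=x^k-DF(x^k)^{-1}F(x^k)$ are defined and converge to a zero $\bar x$, with*
$$\|x^k-\bar x\|\le2\eta\cdot2^{-((1+\alpha)^k-1)/\alpha}.$$

*Proof.* By Proposition 3, $F$ is a local diffeomorphism, so $\eta$ is defined. We may assume $\eta>0$.

(1) Let $x(t)$, $0\le t<t^*\le1$, be the maximal lift of the path $(1-t)F(x^0)$ starting at $x^0$. Let $\ell(t)$ be its length up to time $t$. By (3), $\ell'\le(1+\kappa\ell^\alpha)\eta$, so
$$\int_0^{\ell(t)}(1+\kappa s^\alpha)^{-1}ds\le\eta.$$
Thus $\sup\ell<\rho$, and $x(t)$ converges inside the ball as $t\to t^*$. Maximality gives $t^*=1$, and the limit is a zero.

(2) Since $\kappa(14\eta)^\alpha\le\frac13$, estimate (7) holds on $B(x^0,2\eta)$. Put $t_k=\|x^{k+1}-x^k\|/\eta$, so that $t_0=1$. While $x^k$ and $x^{k+1}$ lie in that ball, (7) with $x=x^k$ and $y=z=x^{k+1}$ gives
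$$t_{k+1}\le\tfrac12t_k^{1+\alpha}.$$
By induction all iterates lie in the ball, $t_{k+1}\le t_k/2$, and $t_k\le2^{-((1+\alpha)^k-1)/\alpha}$. The limit $\bar x$ satisfies $\|x^k-\bar x\|\le2\eta t_k$. It is a zero because $F(x^k)=DF(x^k)(x^k-x^{k+1})\to0$. ∎

Proposition 3 proves (a)⇒(c). The integral in Theorem 3(1) diverges as $\rho\to\infty$, which proves (a)⇒(d). This completes the proof of Theorem 1. By Example 1, both parts of Theorem 3 fail for every norm that has a reflection.

## Matrix Spaces

Every $\ell_p$ norm has reflections. The usual norm for matrix equations does not.

**Example 2** *For $k\ge3$, the space $\mathbb R^{k\times k}$ with the spectral norm has no reflection, so Theorem 3 applies to it.*

*Proof.* The isometries $M\mapsto Q_1MQ_2$, with $Q_1,Q_2\in O(k)$, act irreducibly. So an inner product invariant under $G$ is a multiple of the Frobenius product. A reflection therefore has the form $M\mapsto M-2\langle M,Z\rangle Z$ with $|Z|=1$. After conjugation, $Z$ is diagonal with nonincreasing nonnegative entries. The reflection preserves $O(k)$, which is the set of extreme points of the unit ball.

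The image of $I$ is orthogonal only if the nonzero entries of $Z$ are equal; let there be $m$ of them. The image of $\operatorname{diag}(-1,1,\dots,1)$ has first entry $-1-2(m-2)/m$, so $m\le2$.

Now take the orthogonal matrix $I-\frac2k\mathbf 1\mathbf 1^T$. The reflection changes its first row in exactly the first entry. It fixes the third row, whose first entry is nonzero. These two rows are then no longer orthogonal, a contradiction. ∎

## Finsler Manifolds

By a theorem of Gromov [9, §2.4.11], every Riemannian $n$-manifold has a length-preserving map to $\mathbb R^n$, whatever its curvature. This flexibility needs reflections.

**Proposition 4** *Let $F:\mathcal M\to\mathcal N$ be a locally Lipschitz map between $n$-manifolds with continuous reversible Finsler metrics. Suppose that $dF(x)$ is a linear isometry for almost every $x$. If the tangent norm at $x^0$ has no reflection, then $F$ maps a neighbourhood of $x^0$ isometrically onto a neighbourhood of $F(x^0)$.*

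*Proof.* Work in charts, and let $X$ carry the tangent norm at $x^0$. By continuity of both metrics, the hypothesis of Theorem 1(b) holds near $x^0$. So $F$ is open and bi-Lipschitz there. Both $F$ and its inverse have differentials of norm one almost everywhere. Freezing the metrics on small balls shows that their pointwise Lipschitz constants are at most one. Hence $F$ preserves lengths, and so it preserves distances between points sufficiently close to $x^0$. ∎

## Conclusions

On a finite-dimensional normed space without reflections, h-smoothness of a Jacobian implies its local Hölder continuity and gives by itself a test for a zero. With a reflection it does neither. Compared with [13, Theorem 2], we restrict the space and require the h-smoothness inequality at all base points. In exchange, we assume no Newton differentiability, remainder bound, invariance of the domain or majorant function. The constants in Theorem 1(b) and in (4) come from compactness and are not explicit. They enter Theorem 3 only qualitatively, so its tests can be evaluated from $\kappa$, $\alpha$, $\eta$ and $\rho$.
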